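# Large deviations of the maxima of inner paths in noncolliding Bessel bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ Bessel bridges conditioned not to collide, the distribution of the maximum of the outermost path is the partition function of a logarithmic gas of Fourier modes. We show that, at the exponential order $N^2$, this duality extends to the inner paths. Give each path its own ceiling, following a fixed profile that is bounded away from zero on the scale $\sqrt N$. The probability that no path reaches its ceiling has a rate equal to the infimum of the energy of the same gas under a convex constraint on its density. The lower bound comes from an explicit motion of the paths, and a matching upper bound shows that it is optimal. For the single path of index $\lceil\alpha N\rceil$, with $0<\alpha<1$ fixed, the lower-tail rate is given by elliptic integrals. At a small rescaled distance $\delta$ below the typical height it is of order $\delta^2/\log(1/\delta)$, and is asymptotically twice the upper-tail rate at the same distance. Thus the third-order Douglas–Kazakov transition of the outermost path does not persist for these paths.

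## I. INTRODUCTION

A Brownian motion (BM) between two walls can be described by its position or by the Fourier modes of the interval. The second description turns a question about a maximum into a sum over integers. For example, the maximum $H$ of the 3-dimensional Bessel bridge with duration 1 satisfies
$$\mathbf P(H<h)=\sqrt2\,\pi^{5/2}h^{-3}\sum_{n\ge1}n^2e^{-\pi^2n^2/(2h^2)}.$$

Let $r_1(t)<\dots<r_N(t)$ be $N$ such bridges conditioned not to collide, and put $H_k^{(N)}=\max_{0<t<1}r_k(t)$. Schehr, Majumdar, Comtet and Randon-Furling [1] and Kobayashi, Izumi and Katori [2] showed that
$$\mathbf P(H_N^{(N)}<h)=c_Nh^{-N(2N+1)}\sum_{1\le n_1<\dots<n_N}\Pi(\mathbf n)^2e^{-\pi^2|\mathbf n|^2/(2h^2)},\tag{1}$$
where $\Pi(\mathbf x)=\prod_{j<k}(x_k^2-x_j^2)\prod_jx_j$ and $c_N$ is explicit. Feierl [3] obtained an equivalent formula from lattice paths. Two problems raised at the end of [2] are to clarify the duality between the positions and the integers $\mathbf n$, and to analyze the maxima of the inner paths, which were simulated there. The derivation of (1) does not apply when $k<N$: the level $h$ absorbs the $k$-th path but is transparent to the paths above it.

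Much is now known about the outermost path. Forrester, Majumdar and Schehr [4] identified (1) with a Yang–Mills partition function on the sphere. Its lower tail therefore has the third-order transition of Douglas and Kazakov [5] at $h=\sqrt{2N}$; see also [6]. The Tracy–Widom limit found in [4] was proved by Liechty [7], and further results on top paths are in [8,9]. For inner paths of the related Hermitian process, Keles [10] found the leading order of the largest deviation from the typical positions. We know of no earlier evaluation of the lower-tail rate for the maximum of an inner path.

Let $\mathcal P$ be the set of square-integrable probability densities on $(0,\infty)$ with finite second moment. For $\sigma\in\mathcal P$ put
$$\mathcal E(\sigma)=\frac Q2-\Sigma-\frac32+\log2,\qquad Q=\int p^2\sigma(p)\,dp,\qquad \Sigma=\iint\log|p^2-q^2|\,\sigma(p)\sigma(q)\,dp\,dq,$$
$$m_\sigma(x)=\int_0^\infty\min\{\sigma(p),x/\pi\}\,dp .$$
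We prove that, for fixed $0<\alpha\le1$ and $h>0$,
$$\lim_{N\to\infty}\frac1{N^2}\log\mathbf P\Big(H^{(N)}_{\lceil\alpha N\rceil}<h\sqrt N\Big)=-I_-(\alpha,h),\qquad I_-(\alpha,h)=\inf\{\mathcal E(\sigma):\sigma\in\mathcal P,\ m_\sigma(h)\ge\alpha\}.\tag{2}$$
Our main result, Theorem 5, is the corresponding formula for all the paths jointly.

Equation (2) can be read as follows. At the level $h\sqrt N$, the natural variables in (1) are $p_j=\pi n_j/(hN)$. If $N$ points are spread regularly with density $\sigma$, they occupy about $Nm_\sigma(h)$ cells of length $\pi/(hN)$. For the outermost path the modes must occupy $N$ different cells. For the $k$-th path they need to occupy only $k$.

For $\alpha<1$ we solve the minimization in (2) by elliptic integrals (Theorem 6) and find its singularity at the typical height (Theorem 8). The upper tail reduces to a one-time problem, which Majumdar and Vivo [11] solved by the Coulomb gas method. An example shows that reversing the constraint in (2) does not give that tail (Remark 2).

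Several ideas in the proof come from earlier work. The description of noncolliding paths by a complex Burgers flow is due to Matytsin [12]. The large deviation principles for whole trajectories of Guionnet and Zeitouni [13] and Guionnet and Huang [14] lead to variational problems in space and time. Here we solve the problem with ceilings directly, without using those principles. For Yang–Mills theory on the sphere, the analogue of the case $k=N$, Gross and Matytsin [15] found that the densities of positions and of modes are inverse functions up to normalization. Our parametrization of the flow is modeled on Biane's [16], and the upper bound uses Davies' exponential weights [17].

In Sec. II we define the model and the problem. Section III contains the construction and the two bounds. Section IV treats a single inner path, and Sec. V lists what remains open. Two lemmas are proved in the Appendices.

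## II. MODELS AND PROBLEMS

### A. Transition probability density

We work with $\mathbf x(t)=\mathbf r(t)/\sqrt N$ in the chamber $\mathbf W=\{0<x_1<\dots<x_N\}$. Put $d=N(2N+1)$ and
$$g_s(\mathbf x)=\frac{(2/\pi)^{N/2}}{\prod_{j=1}^N(2j-1)!}\Big(\frac Ns\Big)^{d/2}\Pi(\mathbf x)^2e^{-N|\mathbf x|^2/(2s)},\qquad u^0_t=t^{-d/4}e^{-N|\mathbf x|^2/(4t)}\sqrt{g_t}.\tag{3}$$
Each $g_s$ is a probability density on $\mathbf W$. By Sec. II.A of [2], $\mathbf x(t)$ is the Markov process with one-time density $u_t^0u^0_{1-t}=g_{t(1-t)}$ and transition density
$$q_{t-s}(\mathbf x,\mathbf y)\,u^0_{1-t}(\mathbf y)/u^0_{1-s}(\mathbf x).$$
Here $q$ is the Dirichlet heat kernel of $\Delta/(2N)$ in $\mathbf W$. The law is invariant under $t\mapsto1-t$.

### B. Matrix-valued Brownian bridge and logarithmic energy

By Sec. II.B of [2], $\mathbf r(t)$ is the positive spectrum of a $2N\times2N$ Hermitian matrix $C(t)$ with symmetric spectrum. This matrix depends linearly on a $d$-dimensional standard Brownian bridge $\mathbf b(t)$, and $\|C(t)\|\le|\mathbf b(t)|$. Hence $z^*C(t)z$ is a Brownian bridge with variance parameter at most 1 for each unit vector $z$. A $1/4$-net of the unit sphere gives
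$$\mathbf P(H_N^{(N)}>y\sqrt N)\le2\cdot9^{4N}e^{-Ny^2/2}.\tag{4}$$

We use the following standard facts [18,19]. The functional $\mathcal E$ extends to a lower semicontinuous functional on probability measures on $[0,\infty)$. Under $g_1$, the empirical measure satisfies the large deviation principle with speed $N^2$ and rate $\mathcal E$. We have $\mathcal E\ge0$, with equality only at
$$\sigma_0(p)=\frac1{2\pi}\sqrt{(8-p^2)_+},\qquad\text{for which } Q=2 .$$
For $\sigma\in\mathcal P$ define the potential
$$U(p)=\frac{p^2}2-2\int\log|p^2-q^2|\,\sigma(q)\,dq .$$
If $\sigma+\nu$ is a probability measure of finite energy, then
$$\mathcal E(\sigma+\nu)=\mathcal E(\sigma)+\int U\,d\nu+\|\nu\|_*^2,\qquad\|\nu\|_*^2=\int_0^\infty\Big|\int e^{i\theta p^2}d\nu(p)\Big|^2\frac{d\theta}\theta .\tag{5}$$
The potential of $\sigma_0$ is constant on $[0,\sqrt8]$ and larger outside.

### C. Problems

Let $M_N(x)=N^{-1}\#\{k:H_k^{(N)}<x\sqrt N\}$. A *profile* is a nondecreasing right-continuous function $a:(0,\infty)\to[0,1]$ that vanishes on $(0,x_0)$ for some $x_0>0$. We study the event $\{M_N\ge a\}$ that $M_N(x)\ge a(x)$ for all $x$. The choice $a=\alpha\mathbf 1_{[h,\infty)}$ gives the event in (2).

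Define the ceilings $h_k=\inf\{x:Na(x)>k-1\}\in[x_0,\infty]$ and the convex domain
$$\Omega=\{\mathbf x\in\mathbf W:x_k<h_k\text{ for all }k\}.$$
A path that touches its ceiling crosses it almost surely. So, up to a null set, $\{M_N\ge a\}$ is the event that $\mathbf x(t)\in\Omega$ for $0<t<1$. Note that
$$\#\{k:x_k<y\}\ge Na(y)\qquad(\mathbf x\in\Omega,\ y>0).\tag{6}$$
Put
$$u_t(\mathbf x)=u^0_t(\mathbf x)\,\mathbf P\big(\mathbf x(s)\in\Omega\text{ for }0<s\le t\ \big|\ \mathbf x(t)=\mathbf x\big).$$
By Sec. II.A, $u$ solves $\partial_tu=\Delta u/(2N)$ in $\Omega$ with Dirichlet conditions. The Markov property and time reversal give, in the $L^2$ norm,
$$\mathbf P(M_N\ge a)=\|u_{1/2}\|^2.\tag{7}$$

## III. JOINT LOWER DEVIATIONS OF ALL PATHS

### A. The flow generated by a density of modes

Call $\sigma\in\mathcal P$ *admissible* if it is Lipschitz and nonincreasing, its support is a bounded interval $[0,b]$, and $U$ is nondecreasing on $(0,\infty)$. Fix such a $\sigma$ and extend it evenly. For $f=v+ip$ with $v,p\ge0$ define
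$$L(f)=\int_{-b}^b\log(f-iq)\,\sigma(q)\,dq,\qquad G=L'=A-iB,\qquad T=B/p,$$
where $A$ and $B$ are real. Since $\sigma$ is Lipschitz, $G$ is continuous up to the imaginary axis. For $v>0$ or $p>b$,
$$A=2v\int_0^b\frac{|f|^2+q^2}{|f^2+q^2|^2}\sigma(q)\,dq,\qquad T=2\int_0^b\frac{|f|^2-q^2}{|f^2+q^2|^2}\sigma(q)\,dq .\tag{8}$$
The second formula also defines $T(v,0)=-G'(v)$.

The function $A$ is the Poisson integral of $\pi\sigma$. As $\sigma$ is even and nonincreasing on $(0,\infty)$, we have $\partial_vB=\partial_pA<0$ for $v,p>0$. Thus $T$ decreases strictly to 0 as $v$ increases. By continuity and analyticity this also holds for $p=0$. Writing $T_0(p)=T(0,p)$, we have
$$U'(p)=p\,(1-2T_0(p)),\tag{9}$$
so $T\le1/2$. Since $G(v)\le2/v$, it follows that
$$\pi\sigma(0)=G(0)\le G(2)+1\le2.\tag{10}$$

For $0<t\le1/2$ and $p\ge0$ put
$$v_t(p)=\inf\{v>0:T(v,p)<t\},\qquad\xi_t(p)=tv_t(p)+A(v_t(p),p).$$
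These functions are jointly continuous, with $v_{1/2}=0$ and $\xi_{1/2}=\pi\sigma$. The function $\xi_t$ is positive exactly on $[0,b_t)$, where $b_t=\inf\{p\ge b:T_0(p)\le t\}$.

The minimum
$$\Psi_t(p)=\min_{v\ge0}\{tvp+\operatorname{Im}L(v+ip)\}$$
is attained at $v_t(p)$. It is concave in $p$, being a minimum of concave functions. The envelope theorem gives
$$\partial_p\Psi_t=\xi_t,\qquad\partial_t\Psi_t=p\,v_t.\tag{11}$$
Also $\Psi_t(0)=0$, and $\Psi_t(p)=\pi$ for $p\ge b_t$. Hence $\xi_t/\pi$ is a nonincreasing probability density.

We now exchange the two axes. Put
$$p(t,x)=\big|\{q>0:\xi_t(q)>x\}\big|,\qquad\rho(t,x)=p(t,x)/\pi .$$
Then $\rho(t,\cdot)$ is a nonincreasing probability density with support $[0,e_t]$, where
$$e_t=\xi_t(0)=\min_{v\ge0}\{tv+G(v)\}\le\sqrt{8t}.$$
For $x\le e_t$ define the velocity $v(t,x)=v_t(p(t,x))$. For $x\ge e_t$ let $v(t,x)$ be the least $v\ge0$ with $tv+G(v)\le x$. Finally set
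$$Q_t=\frac{\pi^2}3\int\rho(t,x)^3dx=\frac1\pi\int p^2\xi_t(p)\,dp .$$

**Lemma 1.** *Let $\sigma$ be admissible.*

(a) *The velocity is continuous, and $0\le v(t,x)\le x/(2t)$. The quantiles $X(t,\alpha)\in[0,e_t]$ of $\rho(t,\cdot)$, $0\le\alpha\le1$, are jointly continuous and satisfy*
$$\partial_tX=v(t,X),\qquad m_\sigma(X(1/2,\alpha))=\alpha .$$

(b) *There is a function $\phi$, bounded and Lipschitz on each set $[\varepsilon,1/2]\times[0,\infty)$, such that $\phi(1/2,\cdot)=0$, $\partial_x\phi=v$, and almost everywhere*
$$\partial_t\phi+\frac{v^2}2=\frac{p(t,x)^2}2-\int_0^bq\,\mathbf 1\{T_0(q)\le t,\ x<\pi\sigma(q)\}\,dq.\tag{12}$$

(c) *For almost every $t$, $\int\rho v^2dx=Q_t-Q$.*

(d) *As $\varepsilon\to0$, $\sqrt\varepsilon\,\rho(\varepsilon,\sqrt\varepsilon\,y)\to\sigma_0(y)$ boundedly for almost every $y$, and*
$$\phi(\varepsilon,0)\le L(0)+1-\log\frac2\varepsilon+o(1),\tag{13}$$
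$$\int_\varepsilon^{1/2}Q_t\,dt=\frac Q2-\frac\Sigma2+\frac12\log\frac2\varepsilon-\frac54+o(1).\tag{14}$$

See Appendix A for the proof.

### B. Lower bound

**Proposition 2.** *If $\sigma$ is admissible and $a$ is a profile with $m_\sigma\ge a$, then*
$$\liminf_{N\to\infty}N^{-2}\log\mathbf P(M_N\ge a)\ge-\mathcal E(\sigma).$$

*Proof.* We confine the particles to boxes carried by the flow. Fix $0<\varepsilon<\min\{1/2,(x_0/8)^2\}$ and $0<\lambda<1$. Take $J$ so large that the increments of $j\mapsto X(1/2,j/J)$ are less than $(1-\lambda)x_0$. Put $Y_j(t)=\lambda X(t,j/J)$ and $\ell_j=Y_j-Y_{j-1}$.

Assign to the box $(Y_{j-1},Y_j)$ the $N_j$ particles with $\lceil(j-1)N/J\rceil<k\le\lceil jN/J\rceil$. For such $k$, the assumption $m_\sigma\ge a$ gives $h_k\ge X(1/2,(j-1)/J)$. Also $h_k\ge x_0$, so
$$Y_j(t)\le Y_j(1/2)<h_k.\tag{15}$$

Let $\psi_t\ge0$ be the normalized product of the ground states of the boxes,
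$$\psi_t(\mathbf x)\propto\prod_{j=1}^J\Big|\det\big[\sin\big(\pi n(x_k-Y_{j-1})/\ell_j\big)\big]\Big|,$$
where $1\le n\le N_j$ and $k$ runs over the particles of box $j$. It is set to zero unless $\mathbf x\in\mathbf W$ and every particle is in its box. We have $\partial_t\psi^2+\operatorname{div}(\mathbf V\psi^2)=0$, where $V_k$ is the affine function of $x_k$ equal to $\dot Y_{j-1}$ and $\dot Y_j$ at the ends of the box.

By (15) and odd reflection in the walls of $\mathbf W$, $u_t$ is smooth near the support of $\psi_t$. For $\delta>0$ put $\Lambda=\log((u_t+\delta)/\psi_t)$ and $F(t)=\int\psi_t^2\Lambda$. Integration by parts gives
$$F'=\int\psi^2\Big(\frac{|\nabla\Lambda|^2}{2N}+\mathbf V\cdot\nabla\Lambda\Big)-\frac{\|\nabla\psi\|^2}{2N}\ge-\frac N2\int|\mathbf V|^2\psi^2-\frac{\|\nabla\psi\|^2}{2N}.$$
Jensen's inequality gives $F(1/2)\le\log\int\psi_{1/2}(u_{1/2}+\delta)$. Letting $\delta\to0$, we obtain
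$$\log\|u_{1/2}\|\ge\int\psi_\varepsilon^2\log\frac{u_\varepsilon}{\psi_\varepsilon}-\int_\varepsilon^{1/2}\Big(\frac N2\int|\mathbf V|^2\psi_t^2+\frac{\|\nabla\psi_t\|^2}{2N}\Big)dt.\tag{16}$$

After division by $N^2$, the last integrand is at most
$$\frac1{2J}\sum_j\max\{\dot Y_{j-1}^2,\dot Y_j^2\}+\sum_j\frac{\pi^2}{6J^3\ell_j^2}+o(1).$$
By Lemma 1(a,c), the first term tends to $\lambda^2(Q_t-Q)/2$ as $J\to\infty$. By Jensen's inequality, the second is at most $Q_t/(2\lambda^2)$.

It remains to bound the first term of (16). For $t\le\varepsilon$ write
$$C(t)=(t/\varepsilon)C(\varepsilon)+\sqrt\varepsilon\,\widetilde C(t/\varepsilon),$$
where $\widetilde C$ is a copy of $C$ independent of $C(\varepsilon)$. On the support of $\psi_\varepsilon$ we have $x_N\le\sqrt{8\varepsilon}$, and $\sqrt{8\varepsilon}+5\sqrt\varepsilon<x_0$. So (4) with $y=5$ gives $u_\varepsilon\ge u^0_\varepsilon/2$ there. Also $\log\psi_\varepsilon\le O(N\log N)$.

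Under $\psi_\varepsilon^2$ the particles form a determinantal process with a symmetric kernel. Its one-point function, divided by $N$, converges boundedly almost everywhere to the step density $\bar\rho$ equal to $1/(J\ell_j)$ on box $j$. Its two-point function is at most the product of the one-point functions. Apply this bound to $\kappa-\log|x^2-y^2|$, with the constant $\kappa$ chosen to make the function nonnegative on the boxes. We get
$$\liminf_{N\to\infty}N^{-2}\int\psi_\varepsilon^2\log\Pi^2\ge\iint\log|x^2-y^2|\,\bar\rho(x)\bar\rho(y)\,dx\,dy .$$
Stirling's formula gives $\log\prod_j(2j-1)!=N^2(\log2N-3/2)+o(N^2)$. With $\bar\sigma(y)=\sqrt\varepsilon\,\bar\rho(\sqrt\varepsilon y)$, Eq. (3) now yields
$$\liminf_{N\to\infty}N^{-2}\int\psi_\varepsilon^2\log\frac{u_\varepsilon}{\psi_\varepsilon}\ge-\frac12\log\varepsilon-\frac14\int y^2\bar\sigma\,dy-\frac12\mathcal E(\bar\sigma).$$

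Let $J\to\infty$, then $\lambda\to1$, and then $\varepsilon\to0$. By Lemma 1(d), the last two terms tend to $-1/2$ and $0$. Therefore (14) and (16) give
$$\liminf_{N\to\infty}\frac{\log\|u_{1/2}\|}{N^2}\ge\lim_{\varepsilon\to0}\Big[-\frac12\log\varepsilon-\frac12-\int_\varepsilon^{1/2}\Big(Q_t-\frac Q2\Big)dt\Big]=-\frac12\mathcal E(\sigma).$$
Equation (7) completes the proof. ∎

### C. Upper bound and duality

For an admissible $\sigma$ and a profile $a$, define
$$\mathcal D(\sigma)=\int_0^bU'(q)\,\big[m_\sigma(\pi\sigma(q))-a(\pi\sigma(q))\big]\,dq .$$

**Proposition 3.** *For every admissible $\sigma$ and every profile $a$,*
$$\limsup_{N\to\infty}N^{-2}\log\mathbf P(M_N\ge a)\le-\mathcal E(\sigma)+\mathcal D(\sigma).$$

*Proof.* Put $\tilde u_t=u_t\exp\big(N\sum_k\phi(t,x_k)\big)$, so that $\tilde u_{1/2}=u_{1/2}$. For almost every $t$,
$$\frac12\frac d{dt}\|\tilde u_t\|^2=N\int\sum_k\Big(\partial_t\phi+\frac{v^2}2\Big)(t,x_k)\,\tilde u_t^2-\frac{\|\nabla\tilde u_t\|^2}{2N}.$$
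By (6) and (12), the sum over $k$ is at most $\frac12\sum_kp(t,x_k)^2-N\beta_t$ on $\Omega$, where
$$\beta_t=\int_0^bq\,\mathbf 1\{T_0(q)\le t\}\,a(\pi\sigma(q))\,dq .$$
Extend $\tilde u_t$ by zero to $\mathbf W$, and then antisymmetrically to $(0,\infty)^N$. The Pauli principle gives
$$\frac d{dt}\log\|\tilde u_t\|\le\frac N2\operatorname{Tr}\big(p(t,\cdot)^2+N^{-2}\partial_x^2\big)_+-N^2\beta_t .$$

To bound the trace, cut the half-line into cells of length $\ell=N^{-1/2}$ with Neumann conditions. A cell on which $p\le\bar p$ contributes at most
$$\sum_{n\ge0}\Big(\bar p^2-\frac{\pi^2n^2}{N^2\ell^2}\Big)_+\le\bar p^2+\frac{2N\ell}{3\pi}\bar p^3 .$$
For $t\in[\varepsilon,1/2]$ the functions $p(t,\cdot)$ are monotone and uniformly bounded, and are supported in $[0,2]$. Hence the trace is at most $2NQ_t+O(\sqrt N)$, uniformly in these $t$.

By Lemma 1(a,b), $\phi(\varepsilon,x)\le\phi(\varepsilon,0)+x^2/(4\varepsilon)$. Since $u_\varepsilon\le u^0_\varepsilon$, Eq. (3) gives $\|\tilde u_\varepsilon\|\le\varepsilon^{-d/4}e^{N^2\phi(\varepsilon,0)}$. Integrate in $t$, let $N\to\infty$, and then let $\varepsilon\to0$ using (9), (13) and (14). The result is
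$$\limsup_{N\to\infty}\frac{\log\|u_{1/2}\|^2}{N^2}\le2L(0)+Q-\Sigma-\frac12-\log2-\int_0^bU'(q)\,a(\pi\sigma(q))\,dq.\tag{17}$$

Since $\sigma$ is nonincreasing, $m_\sigma(\pi\sigma(q))=q\sigma(q)+\int_q^b\sigma$. Symmetrizing the principal value integral gives $\int qU'\sigma\,dq=Q-2$. Integration by parts gives
$$\int_0^bU'(q)\Big(\int_q^b\sigma\Big)dq=\int U\sigma-U(0)=\frac Q2-2\Sigma+2L(0).$$
Thus
$$\int_0^bU'(q)\,m_\sigma(\pi\sigma(q))\,dq=\frac32Q-2-2\Sigma+2L(0).\tag{18}$$
By (18), the right-hand side of (17) equals $-\mathcal E(\sigma)+\mathcal D(\sigma)$. ∎

For a profile $a$ put
$$I(a)=\inf\{\mathcal E(\sigma):\sigma\in\mathcal P,\ m_\sigma(x)\ge a(x)\text{ for all }x>0\}.$$
This is finite, since the uniform density on $[0,\pi/x_0]$ satisfies the constraint. The next lemma, proved in Appendix B, shows that the two bounds meet.

**Lemma 4.** *For every profile $a$ there are admissible densities $\sigma_\eta$, $\eta>0$, with $m_{\sigma_\eta}\ge a$, such that $\mathcal E(\sigma_\eta)\to I(a)$ and $\mathcal D(\sigma_\eta)\to0$ as $\eta\to0$.*

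Applying Propositions 2 and 3 to $\sigma_\eta$ and letting $\eta\to0$, we obtain the main result.

**Theorem 5.** *Let $a:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous, and vanish near $0$. Then*
$$\lim_{N\to\infty}\frac1{N^2}\log\mathbf P\Big(\#\{k:H_k^{(N)}<x\sqrt N\}\ge Na(x)\text{ for all }x>0\Big)=-I(a).$$
*In particular, (2) holds.*

**Remark 1.** The unconstrained minimizer gives
$$\alpha_*(h):=m_{\sigma_0}(h)=\int_0^{2h}\sigma_0(p)\,dp=\frac2\pi\int_0^h\sqrt{(2-x^2)_+}\,dx .$$
For $0<\alpha<1$, define $h_*(\alpha)\in(0,\sqrt2)$ by $\alpha_*(h_*)=\alpha$. This is the typical value of $H^{(N)}_{\lceil\alpha N\rceil}/\sqrt N$, as one expects from the semicircle law.

## IV. A SINGLE INNER PATH

### A. Lower tail and elliptic integrals

If $\alpha\le\alpha_*(h)$, then $I_-(\alpha,h)=0$. The remaining cases with $\alpha<1$ are solved as follows.

**Theorem 6.** *Let $h>0$ and $\alpha_*(h)<\alpha<1$. There are unique numbers $0<w_1<c<w_2<w_3$ such that, with*
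$$\omega(w)=\frac{w-c}{\sqrt{|(w-w_1)(w-w_2)(w-w_3)|}},$$
*the following equations hold:*
$$\int_{w_1}^{w_2}\omega\,dw=0,\qquad w_1+w_2+w_3-2c=8,\tag{19}$$
$$\int_{w_2}^{w_3}\omega\,dw=4h,\qquad\int_{w_2}^{w_3}\sqrt w\,\omega\,dw=4\pi\alpha.\tag{20}$$
*The unique minimizer in (2) is*
$$\sigma(p)=\frac1{4\pi}\int_{p^2}^\infty|\omega(w)|\,\mathbf 1_{(0,w_1)\cup(w_2,w_3)}(w)\,dw,\tag{21}$$
*and*
$$I_-(\alpha,h)=\frac\alpha4\int_{w_1}^{w_2}\sqrt w\,\omega\,dw-\int\Big(\frac{p^2}4+\log\frac{p^2}2\Big)\sigma(p)\,dp-\frac12.\tag{22}$$

The density (21) has a plateau at height $h/\pi$, as the Douglas–Kazakov density does. In addition, mass $1-\alpha$ lies above the plateau near the origin.

*Proof.* Let $\mathcal S$ be the set of ordered parameters satisfying (19). The first equation determines $c$ and the second fixes the scale. So $\mathcal S$ is homeomorphic to the open triangle of ratios $(w_1/w_3,w_2/w_3)$. Given a point of $\mathcal S$, define $h,\alpha,\sigma$ by (20) and (21), and put $p_i=\sqrt{w_i}$.

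The function
$$\gamma(f)=\frac{f(f^2+c)}{2\sqrt{f^2+w_1}\sqrt{f^2+w_2}\sqrt{f^2+w_3}}=\frac12-\frac2{f^2}+O(f^{-4})$$
is analytic for $\operatorname{Re}f>0$. The primitive of $\gamma-1/2$ that vanishes at infinity has real part $\pi\sigma(|p|)$ at $f=ip$. It therefore equals the transform $G$ of $\sigma$, and its expansion $2/f+\cdots$ shows that $\sigma$ has mass 1.

We have $U'(0)=0$ and $U''(p)=2\operatorname{Re}\gamma(ip)$. The latter equals $-p\,\omega(p^2)$ on $(p_1,p_2)$ and $p\,\omega(p^2)$ on $(p_3,\infty)$, and is zero elsewhere. By (19), $U'$ is positive on these two intervals and zero elsewhere. By (20), $\sigma=h/\pi$ on $[p_1,p_2]$ and $m_\sigma(h)=\alpha$.

Put
$$\kappa=U(p_2)-U(p_1)=\frac12\int_{w_1}^{w_2}\sqrt w\,\omega\,dw>0,\qquad\chi=\frac{(U(p_2)-U)_+}\kappa .$$
Then $0\le\chi\le1$, with $\chi=1$ where $\sigma>h/\pi$ and $\chi=0$ where $\sigma<h/\pi$. If $\tau\in\mathcal P$ and $m_\tau(h)\ge\alpha$, then
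$$\int\chi\,(\tau-h/\pi)\le\int(\tau-h/\pi)_+\le1-\alpha=\int\chi\,(\sigma-h/\pi).$$
Also $U\ge U(p_2)-\kappa\chi$, with equality on the support of $\sigma$. Hence $\int U(\tau-\sigma)\ge0$, and (5) shows that $\sigma$ is the unique minimizer. The derivation of (18) applies to this Hölder continuous density. Its left-hand side equals $\alpha\kappa$, which gives (22).

It remains to show that every point of the connected open set $\mathcal R=\{(\alpha,h):h>0,\ \alpha_*(h)<\alpha<1\}$ arises exactly once. The continuous map (20) takes $\mathcal S$ into $\mathcal R$, because $\sigma\ne\sigma_0$ and $w_1>0$. It is injective by uniqueness of the minimizer. By invariance of domain its image is open.

Suppose that a sequence of image points converges to $(\alpha,h)\in\mathcal R$. The bounds $p_2\le\pi/h$ and $w_3\le8+2w_2$ allow us to assume that the parameters converge. Since $G'=\gamma-1/2\ge-1/2$ on the positive axis, (10) holds. Thus $1-\alpha\le2p_1/\pi$, and $w_1$ has a positive limit.

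If $w_1=w_2$ in the limit, then $c=w_2$. The same is true if $w_1<w_2=w_3$, because the normalized weight defining $c$ in (19) concentrates at $w_2$. In either case $\gamma\to f/(2\sqrt{f^2+8})$, so the densities converge weakly to $\sigma_0$. They are monotone and uniformly bounded, so they also converge in $L^1$. This gives $\alpha=\alpha_*(h)$, a contradiction. The limiting parameters therefore lie in $\mathcal S$. Hence the image is also closed in $\mathcal R$, and so equals $\mathcal R$. ∎

### B. Upper tail

Let $I_+(\alpha,h)$ be the infimum of $\mathcal E(\mu)$ over probability measures with $\mu([0,2h))\le\alpha$. After a change of variables, this is the problem solved in [11].

**Proposition 7.** *For $0<\alpha<1$ and $h>0$,*
$$\lim_{N\to\infty}N^{-2}\log\mathbf P\big(H^{(N)}_{\lceil\alpha N\rceil}>h\sqrt N\big)=-I_+(\alpha,h).$$

*Proof.* Put $k=\lceil\alpha N\rceil$. Dilating $\mu$ shows that $I_+$ is continuous in $h$. Dilating $\mu$ and mixing in a small mass far from the origin shows that the infimum is unchanged on the open set $\{\mu([0,2h])<\alpha\}$. Since $2\mathbf x(1/2)$ has density $g_1$, Sec. II.B shows that $\mathbf P(x_k(1/2)>h)$ has rate $I_+(\alpha,h)$. This proves the lower bound.

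For the upper bound, divide $[0,1]$ into $N^2$ equal intervals. On each interval $C$ is the sum of its linear interpolation and a copy of $C$ scaled by $1/N$. Its increment over the interval has the law of $C(1/2)$ times a factor at most $2/N$. Fix $0<\delta<h$. By (4) and Weyl's inequality, the probability that $x_k$ moves by more than $\delta$ from the start of some interval is $O(e^{-c_\delta N^3})$, with $c_\delta>0$.

At a grid point, $x_k(t)$ has the law of $2\sqrt{t(1-t)}\,x_k(1/2)$. Thus
$$\mathbf P(H_k^{(N)}>h\sqrt N)\le N^2\,\mathbf P(x_k(1/2)>h-\delta)+O(e^{-c_\delta N^3}).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

**Remark 2.** The duality (2) does not extend to the upper tail by reversing its constraint. Let $\sigma_n$ be the normalized restriction of $\sigma_0$ to the set where the fractional part of $np$ is less than $1/K$. These densities are uniformly bounded and converge weakly to $\sigma_0$, so $\mathcal E(\sigma_n)\to0$. But $\limsup_nm_{\sigma_n}(h)\le\sqrt8h/(\pi K)$. Hence $\inf\{\mathcal E(\sigma):m_\sigma(h)\le\alpha\}=0$ for all $\alpha,h>0$, whereas $I_+(\alpha,h)>0$ for $h>h_*(\alpha)$.

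### C. The transition at the typical height

**Theorem 8.** *Fix $0<\alpha<1$ and write $h_*=h_*(\alpha)$. As $\delta\downarrow0$,*
$$I_-(\alpha,h_*-\delta)\sim\frac{8(2-h_*^2)\,\delta^2}{\log(1/\delta)},\qquad I_+(\alpha,h_*+\delta)\sim\frac{4(2-h_*^2)\,\delta^2}{\log(1/\delta)}.$$

The second relation is the singularity found in [11]. We prove the two together, which explains the factor 2.

*Proof.* Put $h=h_*\mp\delta$ and $\zeta=|\alpha-\alpha_*(h)|\sim(2/\pi)\sqrt{2-h_*^2}\,\delta$. We use the variable $y=p^2$. For $I_-$ let $y_0=8-4h^2$, the point where $\sigma_0=h/\pi$. For $I_+$ let $y_0=4h^2$. In both cases $y_0$ stays in a compact subset of $(0,8)$. By (5), $\mathcal E(\sigma_0+\nu)\ge\|\nu\|_*^2$, with equality if $\nu$ is supported in $\{y\le8\}$.

For the lower bounds, let $\chi(y)$ be 1 on $[0,y_0-s]$, 0 outside $(-1,y_0)$, and linear in between. Its derivative is the difference of the uniform densities on $[-1,0]$ and $[y_0-s,y_0]$. Hence $\int_0^\infty\theta|\hat\chi(\theta)|^2d\theta=\log(1/s)+O(1)$. Parseval's formula and the Cauchy–Schwarz inequality give
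$$\|\nu\|_*^2\ge\frac{\pi^2\big(\int\chi\,d\nu\big)^2}{\log(1/s)+O(1)}.$$

If $\sigma_0+\nu$ satisfies the constraint of $I_+$, then $-\int\chi\,d\nu\ge\zeta-O(s)$. If $\sigma=\sigma_0+\nu$ satisfies that of $I_-$, then
$$\int\chi\,(\sigma-h/\pi)\,dp\le1-\alpha,\qquad\int\chi\,(\sigma_0-h/\pi)\,dp\ge1-\alpha_*(h)-O(s^2),$$
so $-\int\chi\,d\nu\ge\zeta-O(s^2)$. Take $s=\zeta/\log(1/\zeta)$ in the first case and $s=\sqrt\zeta/\log(1/\zeta)$ in the second. We obtain
$$I_+\ge(1+o(1))\frac{\pi^2\zeta^2}{\log(1/\zeta)},\qquad I_-\ge(2+o(1))\frac{\pi^2\zeta^2}{\log(1/\zeta)}.$$

For the upper bounds, fix a small $r>0$ and take
$$d\nu=\frac\zeta{\log(r/s)}\,\frac{\mathbf 1\{s<|y-y_0|<r\}}{y-y_0}\,dy .$$
This moves mass $\zeta$ from the left of $y_0$ to the right. Its Fourier transform has modulus $\frac{2\zeta}{\log(r/s)}\big|\int_{s\theta}^{r\theta}\frac{\sin u}u\,du\big|$, so $\|\nu\|_*^2\sim\pi^2\zeta^2/\log(1/s)$.

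With $s=\zeta$, the density of $\nu$ tends uniformly to zero, and $\sigma_0+\nu$ satisfies the constraint of $I_+$. With $s=\sqrt\zeta$, the density is $o(|y-y_0|)$. It then does not change the sign of $\sigma_0-h/\pi$, so $m_{\sigma_0+\nu}(h)=\alpha_*(h)+\zeta=\alpha$. These two choices match the lower bounds. ∎

## V. CONCLUDING REMARKS

The gas of modes in (1) governs the joint lower deviations of the maxima of all the paths, although the inner paths have no absorbing box. The flow of Sec. III.A shows why. At time $1/2$ the region under the graph of $\pi\rho$ is the reflection in the diagonal of the region under the graph of $\pi\sigma$. The fraction of paths below $x$ is therefore $m_\sigma(x)$.

Our results concern only the order $N^2$ of the logarithm. They give no formula for finite $N$. They also do not describe ceilings of height $o(\sqrt N)$, or the crossover from Theorem 8 to the third-order transition as $\alpha\to1$. It would be interesting to know whether a gas of modes also describes the next term of $\log\mathbf P(H_k^{(N)}<h\sqrt N)$.

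## APPENDIX A: PROOF OF LEMMA 1

Suppose that $p>0$ and $v_t(p)>0$, which is equivalent to $T_0(p)>t$. Then $f=v_t(p)+ip$ and $x=\xi_t(p)$ satisfy
$$x=tf+G(f).\tag{A1}$$
Since $\operatorname{Im}G'=-\partial_vB>0$, this determines $f$ locally as an analytic function of $(t,x)$, with $\operatorname{Im}\partial_xf<0$. So $\xi_t$ is strictly decreasing there. Consequently, on any interval where $\xi_t$ is constant, we have $v_t=0$, $T_0\le t$ and $\xi_t=\pi\sigma$.

It follows that, for $x\le e_t$, $v(t,x)=v_t(p)$ for *every* solution $p$ of $\xi_t(p)=x$. Taking convergent subsequences of solutions shows that $v$ is continuous on $\{x\le e_t\}$.

The velocity is continuous on $\{x\ge e_t\}$ because $tv+G(v)$ is strictly decreasing on $[0,v_t(0)]$. Where $x>e_t$ and $v>0$, Eq. (A1) holds with $f=v$ and $t+G'(v)<0$. Thus $f=v(t,x)+ip(t,x)$ is analytic and satisfies (A1) on the whole set $\{v>0,\ x\ne e_t\}$.

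**(a)** By (8), $A\ge vT$. So $x=tv+A\ge2tv$ where $v>0$ and $x\le e_t$. For $x>e_t$ we have $v\le v_t(0)\le e_t/(2t)$.

The distribution function of $\rho$ is
$$\int_0^x\rho(t,y)\,dy=\frac1\pi\int\min\{\xi_t(p),x\}\,dp=1+\frac1\pi\min_{p\ge0}\{xp-\Psi_t(p)\}.$$
It is jointly continuous, is strictly increasing on $[0,e_t]$, and equals $m_\sigma(x)$ at $t=1/2$. For $0<\alpha<1$ it gives
$$X(t,\alpha)=\max_{p>0}\frac{\Psi_t(p)-\pi(1-\alpha)}p .$$
Every maximizer satisfies $\xi_t(p)=X$. By (11) and the envelope theorem, $\partial_tX=v_t(p)=v(t,X)$. For $\alpha=0$ and $\alpha=1$, use $v(t,0)=0$ and $\dot e_t=v_t(0)$.

**(b)** With $p=p(t,x)$ and $f=v(t,x)+ip$, define
$$\phi=\operatorname{Re}\Big\{xf-\frac t2f^2-L(f)\Big\}+L(0)-\int_0^pq\,(t-T_0(q))_+\,dq .$$
Since $\partial_p\operatorname{Re}L(ip)=pT_0(p)$, we have
$$\phi=-\int_0^pq\,(T_0(q)-t)_+\,dq\qquad\text{where }v=0.\tag{A2}$$
This value does not change across an interval where $\xi_t$ is constant. So $\phi$ is continuous, by the argument used for $v$. It vanishes for $t=1/2$ and for $x\ge G(0)$.

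We claim that
$$\partial_x\phi=v,\qquad\partial_t\phi+\frac{v^2}2=\frac{p^2}2-\int_0^pq\,\mathbf 1\{T_0(q)\le t\}\,dq\quad\text{a.e.}\tag{A3}$$
On $\{v>0,\ x\ne e_t\}$, the expression in braces is stationary in $f$ by (A1). There either $(t-T_0)_+$ vanishes near $p$, or $p$ is locally zero. Direct differentiation gives (A3) on this set.

Fix $x>0$, excluding the countably many values that $\pi\sigma$ takes on an interval. Since $v_t(p)$ is nonincreasing in $t$, the set $\{t:v(t,x)=0\}$ is an interval ending at $1/2$, and $p$ is constant on it. There (A2) gives the second formula of (A3). Before that interval, $x=e_t$ occurs at most once, because $\dot e_t=v_t(0)$. Hence $\phi(\cdot,x)$ is Lipschitz on $[\varepsilon,1/2]$, uniformly in $x$, with the stated derivative.

For the other direction, $\partial_pB(0,p)$ is a multiple of the Hilbert transform of $\sigma'\in L^2$. So $T_0$ is locally absolutely continuous on $(0,\infty)$. By Banach's indicatrix theorem, the set $\{T_0=t\}$ is locally finite there for almost every $t$. For such $t$, the interval $(0,e_t)$ splits into a locally finite family of intervals of two kinds. On the first kind $v>0$. On the second kind $v=0$ and $T_0(p)<t$, so $\phi$ is constant by (A2). Beyond $e_t$, we have $v>0$ up to $G(0)$ and $\phi=v=0$ afterwards. Thus $\partial_x\phi=v$ for almost every $t$, and by continuity for all $t$.

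Finally, $q<p(t,x)$ is equivalent to $x<\xi_t(q)$, and $\xi_t(q)=\pi\sigma(q)$ when $T_0(q)\le t$. So (A3) gives (12).

**(c)** Take $t$ with $\{T_0=t\}$ locally finite, and put
$$K(f)=f^3(tf+G(f))-3\int_0^fz^2(tz+G(z))\,dz .$$
This function is continuous on the closed quadrant and real on the real axis. Inside the quadrant $K'=f^3(t+G')$, and on the imaginary axis
$$\operatorname{Im}K(ip)=-\pi\int_0^pq^3\sigma'(q)\,dq .$$
Along the curve $f=v_t(p)+ip$ we therefore have $d\operatorname{Im}K=\operatorname{Im}(f^3)\,d\xi_t$ on intervals of both kinds. Integration from $p=0$ to $p=b_t$ gives
$$3\pi Q=\int_0^{e_t}(p^3-3pv^2)\,dx,$$
which is (c).

**(d)** By (8), for large $|f|$,
$$T=2|f|^{-2}\big(1+O(|f|^{-2})\big),\qquad A=2v|f|^{-2}\big(1+O(|f|^{-2})\big).\tag{A4}$$
Hence $\varepsilon b_\varepsilon^2\to2$, and $\xi_\varepsilon(s/\sqrt\varepsilon)/\sqrt\varepsilon\to2\sqrt{(2-s^2)_+}$ for each $s>0$. Inverting these monotone functions gives the convergence to $\sigma_0$. By (A2),
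$$\phi(\varepsilon,0)\le L(0)-\operatorname{Re}L(ib_\varepsilon)+\varepsilon b_\varepsilon^2/2,$$
which gives (13).

By (11) and integration by parts,
$$Q_t-Q=\frac2\pi\int p^2\int_t^{1/2}v_s(p)\,ds\,dp=\frac2\pi\iint p^2(T-t)_+\,dv\,dp .$$
Therefore
$$\int_\varepsilon^{1/2}(Q_t-Q)\,dt=\frac1\pi\iint_{v,p>0}(B-\varepsilon p)_+^2\,dv\,dp .$$
Split this integral at $|f|=R$, and let $\varepsilon\to0$ and then $R\to\infty$. By (A4), the outer part is
$$\frac14\int_R^{\sqrt{2/\varepsilon}}\Big(\frac2r-\varepsilon r\Big)^2r\,dr+O(R^{-2})=\frac12\log\frac2\varepsilon-\log R-\frac34+o(1).$$

For the inner part use $2B^2=|G|^2-\operatorname{Re}G^2$. Green's formula for $\operatorname{Re}L$ on the quarter disk gives
$$\iint|G|^2=2\pi\log R-\pi\Sigma+o(1).$$
On the right half disk, $\iint G^2=\frac1{2i}\oint(f+\bar f)G^2\,df=2\pi+o(1)$, because only the arc contributes. So $\iint\operatorname{Re}G^2=\pi+o(1)$ on the quarter disk. The inner part is thus $\log R-\Sigma/2-1/2+o(1)$. Adding the two parts gives (14). ∎

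## APPENDIX B: PROOF OF LEMMA 4

We minimize $\mathcal E(\sigma)+\eta\int\sigma^2$ over the convex set $\mathcal K=\{\sigma\in\mathcal P:m_\sigma\ge a\}$. Since $\Sigma\le\log(2Q)$ and $\mathcal E\ge0$, a minimizing sequence has bounded second moments and bounded $L^2$ norms. A weak $L^2$ limit is then a probability density. It lies in $\mathcal K$, because $1-m_\sigma(x)=\int(\sigma-x/\pi)_+$ is weakly lower semicontinuous. So a minimizer $\sigma=\sigma_\eta$ exists. Comparison with each fixed element of $\mathcal K$ gives $\mathcal E(\sigma_\eta)\to I(a)$. By (5),
$$\int(U+2\eta\sigma)(\tau-\sigma)\ge0\qquad(\tau\in\mathcal K).\tag{B1}$$

*Regularity.* Exchanging the values of $\sigma$ on two short intervals of equal length does not change $m_\sigma$. Insert this exchange in (B1) and shrink the intervals to $L^2$-Lebesgue points $p,q$. We get
$$(U(p)-U(q))(\sigma(p)-\sigma(q))\le-2\eta\,(\sigma(p)-\sigma(q))^2.\tag{B2}$$
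In particular $|\sigma(p)-\sigma(q)|\le|U(p)-U(q)|/(2\eta)$.

Extend $\sigma$ evenly. The function $U'-p$ is a multiple of the Hilbert transform of $\sigma\in L^2$, so $U$ is locally Hölder continuous. Hence $\sigma$ has a locally Hölder version, for which (B2) holds for all real $p,q$. Its Hilbert transform is then continuous. Thus $U$ is $C^1$ and $\sigma$ is locally Lipschitz.

*Monotonicity.* We use a reflection argument, as in the method of moving planes. Fix $c>0$. For $\operatorname{Re}z\ge c$ put
$$\Theta(z)=2c(\operatorname{Re}z-c)-2\int_{-\infty}^\infty\log\frac{|z-q|}{|2c-\bar z-q|}\,\sigma(q)\,dq .$$
This function is continuous, vanishes on $\operatorname{Re}z=c$, and equals $U(p)-U(2c-p)$ at real points $p$. Since $\sigma\in\mathcal P$,
$$\int_{-\infty}^\infty\log|z-q|\,\sigma(q)\,dq=2\log|z|+o(1)\qquad(z\to\infty).$$
So $\liminf_{z\to\infty}\Theta\ge0$, and also $U(p)\to\infty$.

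The Laplacian of $\Theta$ is the measure $-4\pi(\sigma(p)-\sigma(2c-p))\,dp$ on the real axis. By (B2), it is nonpositive on the open set $\{\Theta<0\}$. The minimum principle shows that this set is empty. As $c$ is arbitrary, $U$ is nondecreasing on $(0,\infty)$. By (B2), $\sigma$ is nonincreasing there.

*Inactive levels.* The function $m_\sigma-a$ is lower semicontinuous. So $O=\{x>0:m_\sigma(x)>a(x)\}$ is open, and it contains $(0,x_0)$. Suppose that $p_0>0$ and $\pi\sigma(p_0)\in O$. Choose a compact interval $Z\subset O$ with $\pi\sigma(p_0)$ in its interior. On $Z$, $m_\sigma-a$ has a positive minimum.

Let $\nu$ be a function of integral zero, uniformly small and supported close to $p_0$. On its support, both $\pi\sigma$ and $\pi(\sigma\pm\nu)$ take values in $Z$. Therefore $m_{\sigma\pm\nu}=m_\sigma$ outside $Z$, and $m_{\sigma\pm\nu}>a$ on $Z$. By (B1), $U+2\eta\sigma$ is constant near $p_0$.

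In particular, $U+2\eta\sigma$ is constant on the interval $\{p>0:0<\pi\sigma(p)<x_0\}$. Since $U\to\infty$, this interval is bounded. So $\sigma$ has compact support and is admissible.

Finally, the integrand of $\mathcal D(\sigma)$ vanishes unless $\pi\sigma(q)\in O$, and there $U'=-2\eta\sigma'$. By (10),
$$0\le\mathcal D(\sigma_\eta)\le2\eta\,\sigma_\eta(0)\le4\eta/\pi .\qquad∎$$
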